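# The Cost of Synthesizing Ranking Functions for Integer Linear-Constraint Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Amram and Genaim proved that the existence of a linear, or lexicographic-linear, ranking function for an integer linear-constraint loop is coNP-complete. One call to a SAT solver therefore decides it. We study the cost of producing the function. Unless coNP ⊆ NP/poly, no deterministic polynomial-time algorithm can do so for loops with $n$ variables using $(2-\varepsilon)\log_2 n$ calls to a solver that returns arbitrary satisfying assignments, or using $n^{2-\varepsilon}$ arbitrary counterexamples, for any $\varepsilon>0$. This holds for single-path loops over $0/1$ variables that are promised to have a linear ranking function, even if the output may be any ranking function whose values can be compared in polynomial time. For $0/1$ loops, the constant $2$ is optimal in both bounds. For arbitrary integer multipath loops of bit-size $L$, we show that $O(\log L)$ calls suffice, even to find a lexicographic-linear function of minimal dimension. Finally, without any assumption, we reduce the known $O(n^5L)$ bound on the bit-size of a linear ranking function to $O(n^2L)$, and construct loops that attain it.

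## 1 Introduction

A termination prover is usually expected to deliver more than a verdict. The ranking function that it finds is used to justify the verdict, to bound the number of iterations, or to schedule the computation. The basic setting for this task is a loop described by linear constraints, such as

$$\mathit{while}\ (x_1\ge 0,\ 2x_2\ge 1)\ \mathit{do}\ x_1'=x_1-2x_2+1,\ x_2'=x_2 .$$

Over the rationals this loop runs forever when $x_2=\frac12$. Over the integers, $x_1$ is a *linear ranking function* (LRF): it is non-negative whenever the loop is enabled, and every iteration reduces it by at least $1$.

Over the rationals, deciding that an LRF exists and finding one are the same computation. One solves a linear program and reads the function from its solution [Podelski and Rybalchenko 2004]. Over the integers, Ben-Amram and Genaim [2014] proved that existence is coNP-complete, both for LRFs and for lexicographic-linear ranking functions (LLRFs). Their short witnesses certify *nonexistence*. Hence one SAT call answers the question, but when a function exists the solver only reports "unsatisfiable". To find the function they compute integer hulls, which takes exponential time.

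Can their synthesis result be improved to match their decision result? Perhaps another encoding has ranking functions as its solutions, at least for loops already known to have one. Perhaps a few rounds of checking and repairing a candidate would do. The coNP-hardness theorem excludes neither possibility. We exclude both, under a standard assumption, and determine how much improvement is possible. Below, $n$ is the number of variables and $L$ is the bit-size of the loop. Algorithms are deterministic, run in polynomial time, and must work with whichever assignments or counterexamples they receive.

1. **Lower bound.** Unless coNP ⊆ NP/poly, synthesis cannot be done with $(2-\varepsilon)\log_2 n$ SAT calls, or with $n^{2-\varepsilon}$ counterexamples. This holds for single-path $0/1$ loops that are promised to have an LRF. It does not help to allow lexicographic, piecewise or non-linear functions as output, provided that their values can be compared in polynomial time.
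2. **Upper bounds.** For $0/1$ loops, $O(n^2\log n)$ counterexamples or $2\log_2 n+\log_2\log_2 n+O(1)$ calls suffice. This follows readily from known results on learning halfspaces. For arbitrary integer loops, we give an algorithm that uses $O(\log L)$ calls and finds an LLRF of minimal dimension, if there is one.
3. **Size.** An integer loop with an LRF has one of bit-size $O(n^2L)$, whereas the bound of Ben-Amram and Genaim is $O(n^5L)$. A family of single-path loops requires $\Omega(n^2L)$ bits.

The inclusion coNP ⊆ NP/poly would collapse the polynomial hierarchy [Yap 1983]. Some such assumption is needed: if NP = coNP, a single call can return an LRF together with a proof of its validity.

The lower bound is the main result. We build a loop with $n$ variables in which every ranking function reveals the solutions of almost $n^2$ independent satisfiability problems. We then show that $q$ calls cannot solve $2^q$ such problems together, even if each has at most one solution.

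Section 2 fixes definitions and the model of computation. Section 3 proves the lower bound, and Section 4 gives the algorithms. Section 5 treats bit-size. Section 6 discusses earlier work, and Section 7 lists remaining questions.

## 2 Preliminaries

We collect the facts on polyhedra and loops that we use, and then make precise how an algorithm may consult a solver.

### 2.1 Integer Polyhedra

For $\mathcal P=\{\mathbf x\in\mathbb Q^N\mid A\mathbf x\le\mathbf b\}$, we write $I(\mathcal P)$ for its integer points, $\mathcal P_I$ for their convex hull, and $\mathcal R_{\mathcal P}=\{\mathbf y\mid A\mathbf y\le\mathbf 0\}$ for its recession cone. Input systems have integer entries. Each entry $a$, including zero, contributes $1+\lceil\log_2(|a|+1)\rceil$ to the bit-size. Bounds on entries refer to absolute values.

**LEMMA 2.1** [Schrijver 1986, Th. 17.1]. *If $\mathcal P\subseteq\mathbb Q^N$ has bit-size at most $L$ and $I(\mathcal P)\ne\emptyset$, then $\mathcal P_I=\mathrm{convhull}\,X+\mathrm{cone}\,Y$ for finite sets $X\subseteq I(\mathcal P)$ and $Y\subseteq I(\mathcal R_{\mathcal P})$ with entries at most $(N+1)2^L$.*

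Schrijver's bound is $N+1$ times the largest subdeterminant of $(A\ \mathbf b)$. Such a determinant is at most the product of $1+|a|$ over all entries $a$, and hence at most $2^L$.

**LEMMA 2.2.** *Let $G$ be an integer matrix with $N$ columns and entries at most $H\ge1$, and let $\mathbf b$ be a $0/1$ vector. If $G\lambda\ge\mathbf b$ has a rational solution, it has an integer solution with entries at most $(NH)^N$.*

*Proof.* Apply Cramer's rule to the equations of a minimal face. This gives a solution with a common positive integer denominator and numerators at most $N!\,H^N$. Since $\mathbf b\ge\mathbf 0$, multiplying by the denominator gives another solution. ∎

### 2.2 Loops and Ranking Functions

A *multipath linear-constraint* (MLC) loop over $n$ variables is a list of polyhedra $\mathcal Q_1,\dots,\mathcal Q_k\subseteq\mathbb Q^{2n}$. It is *single-path* (SLC) if $k=1$. Unless stated otherwise, variables range over the integers, so the *transitions* are the points $\mathbf x''=(\mathbf x,\mathbf x')$ of $\bigcup_j I(\mathcal Q_j)$. The loop is *Boolean* if all its transitions lie in $\{0,1\}^{2n}$. We denote its bit-size by $L$, and assume $L\ge n$.

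We identify an affine function $\rho(\mathbf x)=\lambda_0+\lambda\cdot\mathbf x$ with $(\lambda_0,\lambda)\in\mathbb Q^{n+1}$, and put $\Delta\rho(\mathbf x'')=\rho(\mathbf x)-\rho(\mathbf x')$.

**Definition 2.3** [Ben-Amram and Genaim 2014]. A tuple $\langle\rho_1,\dots,\rho_d\rangle$ of affine functions is an LLRF of *dimension* $d$ if each transition $\mathbf x''$ has an index $i\le d$, said to *rank* it, such that

$$\Delta\rho_j(\mathbf x'')\ge0\ \ (j<i),\qquad \rho_j(\mathbf x)\ge0\ \ (j\le i),\qquad \Delta\rho_i(\mathbf x'')\ge1 .$$

An LRF is an LLRF of dimension $1$.

A loop that has an LLRF has one of dimension at most $n$ [Ben-Amram and Genaim 2014, Sec. 5.1]. Our lower bound allows a much more liberal kind of output.

**Definition 2.4.** A *ranking order* for a Boolean loop is a Boolean circuit that computes an irreflexive, transitive relation $\succ$ on $\{0,1\}^n$ such that $\mathbf x\succ\mathbf x'$ for every transition.

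Any ranking function whose values at two given states can be compared in polynomial time yields a ranking order. For an LLRF, compare the tuples lexicographically.

### 2.3 Cutting Planes

The algorithm of Vaidya [1996] is given a separation oracle for a convex set $K\subseteq[-R,R]^N$ that contains a ball of radius $r$. It finds a point of $K$ in deterministic polynomial time, with $O(N\log(2NR/r))$ oracle calls. We use the following consequence, which is due in essence to Maass and Turán [1994].

**LEMMA 2.5.** *There is a polynomial-time procedure $\mathrm{Cut}(N,H)$ that repeatedly proposes a vector $\lambda\in\mathbb Q^N$ and receives a reply $g\in\mathbb Z^N$, with entries at most $H$, such that $\lambda\cdot g\le0$. As long as some $\lambda^*$ satisfies $\lambda^*\cdot g>0$ for all replies received, their number is below a bound $T(N,H)=O(N^2\log(2NH))$.*

*Proof.* Run Vaidya's algorithm with $R=(NH)^N+1$ and $r=1/(2NH)$, treating the replies as separating hyperplanes. Suppose that $\lambda^*$ exists. By Lemma 2.2 we may assume that its entries are at most $(NH)^N$ and that $\lambda^*\cdot g\ge1$ for all replies. Every point $\mu$ of the cube $K=\lambda^*+[-r,r]^N$ then satisfies $\mu\cdot g\ge\frac12$. Thus each reply separates the corresponding proposal from $K$, and Vaidya's bound applies. ∎

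If the procedure halts or exceeds its time bound, we let it propose $\mathbf 0$ from then on.

### 2.4 Access to a Solver

A *SAT call* submits a propositional formula. The answer is a satisfying assignment if there is one, and "unsatisfiable" otherwise. By the Cook–Levin theorem, this covers a call to any NP search problem, such as integer linear feasibility. We also consider algorithms that work in $k$ rounds of $p$ simultaneous calls. Sequential calls are the case $p=1$.

A *counterexample-guided* algorithm reads its whole input and proposes a candidate output. If the candidate has a counterexample, the algorithm receives one and continues. Otherwise the candidate becomes the output. The algorithm may also stop with an answer of its own, such as NONE. Counterexamples are strings of polynomial length whose validity can be checked in polynomial time. A typical one is a transition on which the candidate fails to descend.

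In both models the algorithm is deterministic, runs in polynomial time, and must be correct for every choice of valid replies. Resource bounds are assumed to be computable in polynomial time. The following notion lets us treat the models together.

**Definition 2.6.** A *scored search* is a polynomial-time algorithm that takes an instance and a string $\omega$ of polynomially bounded length. It either rejects $\omega$, or accepts it and returns a *score* and an *output*. On every legal instance, some $\omega$ must be accepted, and every accepted $\omega$ of maximal score must give a correct output. The search has $K$ *levels* if its scores lie in $\{0,\dots,K-1\}$.

**LEMMA 2.7.** *For any search problem, possibly with a promise:*

- *(a) An algorithm with $k$ rounds of $p$ SAT calls gives a scored search with $(p+1)^k$ levels.*
- *(b) An algorithm that uses at most $R$ counterexamples gives a scored search with $R+1$ levels.*
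- *(c) A scored search with $K$ levels gives an algorithm with $k$ rounds of $p$ SAT calls, for any polynomially bounded $k,p$ with $(p+1)^k>K$.*

*Proof.* (a) Let $\omega$ list the answers to the calls. Simulate the algorithm, and reject if it exceeds its resource bounds or if a listed assignment does not satisfy its formula. Answers "unsatisfiable" are not checked. The score has $k$ digits in base $p+1$, and its $i$-th most significant digit is the number of assignments received in round $i$. If $\omega$ contains a false "unsatisfiable", correct the first round that contains one and continue with valid answers. This raises the score. Hence a string of maximal score describes a valid run.

(b) Let $\omega$ list counterexamples, each valid for the candidate proposed at that point. The score is their number, and the output is the candidate or answer that follows the last one. A longest list cannot be extended, so it describes a complete run.

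(c) One call asks for an accepted string of score at least $a$. Use $(p+1)$-ary search to locate the maximal score $v$ among the $K+1$ values $-1,0,\dots,K-1$. Since $v\ge0$, the call with $a=v$ must have been made, and it returned a string of maximal score. ∎

## 3 Synthesis Is Harder Than Decision

This section proves the following theorem.

**THEOREM 3.1.** *Let $\varepsilon>0$. Suppose that a scored search finds a ranking order for every Boolean SLC loop that has an LRF, and has at most $n^{2-\varepsilon}$ levels for all large $n$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. The conclusion holds even if the search handles only loops of bit-size $O(n^5)$.*

Section 3.1 introduces a counting problem that needs many levels. Section 3.2 embeds it in a loop, and Section 3.3 draws the conclusions.

### 3.1 A Counting Problem

Let $F_s$ be the set of CNF formulas over $s$ given variables, with at most three literals per clause. Each is described by $O(s^3)$ bits. Let $N_s\subseteq F_s$ consist of the unsatisfiable formulas, and $Y_s\subseteq F_s$ of those with exactly one satisfying assignment.

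**Definition 3.2.** For $0\le h\le m$, a tuple $\Phi=(\varphi_1,\dots,\varphi_m)$ is an *$h$-staircase* if $\varphi_1,\dots,\varphi_h\in Y_s$ and $\varphi_{h+1},\dots,\varphi_m\in N_s$.

A scored search can compute $h$ with $m+1$ levels, by letting $\omega$ list satisfying assignments and counting them. The next lemma says that it cannot save even one level.

**LEMMA 3.3.** *Let $m=m(s)\ge1$ be a polynomial. Suppose that, for all large $s$, a scored search with $m$ levels outputs $h$ on every $h$-staircase in $F_s^m$, for $0\le h\le m$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* Fix a large $s$, and let $v(\Phi)$ be the maximal score on $\Phi$. For $h,a\in\{0,\dots,m-1\}$, define the NP predicate

$$E_{h,a}(\Phi):\quad\text{some accepted }\omega\text{ has score }>a,\text{ or has score }a\text{ and output }h .$$

Strings of maximal score give the correct output. Consequently,

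$$E_{h,a}(\Phi)\iff a\le v(\Phi)\qquad\text{if }\Phi\text{ is an }h\text{-staircase},\tag{1}$$

$$E_{h,a}(\Phi)\iff a<v(\Phi)\qquad\text{if }\Phi\text{ is an }(h+1)\text{-staircase}.\tag{2}$$

A *probe* consists of $h$, $a$, and formulas from $F_s$ for all positions other than $h+1$. It *accepts* $\varphi$ if $E_{h,a}$ holds when $\varphi$ is placed in position $h+1$.

*Step 1: probes distinguish $N_s$ from $Y_s$ on average.* Take any distribution on pairs $(\varphi^N,\varphi^Y)\in N_s\times Y_s$, with marginals $\mu_N$ and $\mu_Y$. Let $V_h$ be the expectation of $v(\Phi)$ when the first $h$ formulas are drawn from $\mu_Y$ and the others from $\mu_N$, all independently.

Draw a probe by choosing $h$ and $a$ uniformly, filling the first $h$ positions from $\mu_Y$, and filling those after $h+1$ from $\mu_N$. By (1) and (2),

$$\Pr[\varphi^N\text{ is accepted}]-\Pr[\varphi^Y\text{ is accepted}]
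=\frac1{m^2}\sum_{h=0}^{m-1}(V_h+1-V_{h+1})
=\frac{m+V_0-V_m}{m^2}\ge\frac1{m^2},$$

because $V_0\ge0$ and $V_m\le m-1$.

*Step 2: probes distinguish all pairs.* There are finitely many probes and pairs. By the minimax theorem, there is one distribution on probes whose acceptance probability $\pi$ satisfies

$$\pi(\varphi^N)-\pi(\varphi^Y)\ge1/m^2\qquad\text{for all }\varphi^N\in N_s,\ \varphi^Y\in Y_s .$$

By Hoeffding's inequality and a union bound over $F_s$, some list of $O(m^4s^3)$ probes estimates $\pi(\varphi)$ to within $1/(3m^2)$ for every $\varphi\in F_s$. Hence there is a number $\theta$ such that each member of $N_s$ is accepted by at least $\theta$ probes of the list, and each member of $Y_s$ by fewer.

Given the list and $\theta$ as advice, "at least $\theta$ probes accept" is an NP predicate. We thus have an NP/poly machine that accepts all of $N_s$ and rejects all of $Y_s$.

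*Step 3: removing uniqueness.* Valiant and Vazirani [1986] give a randomized polynomial-time map on formulas of length $\sigma$ with two properties. Unsatisfiable formulas stay unsatisfiable, and satisfiable ones become uniquely satisfiable with probability $\Omega(1/\sigma)$. Introducing a variable for each gate, and padding with variables forced to $0$, preserves the number of solutions. So we may assume that the result lies in $F_s$, for a polynomial $s=s(\sigma)$.

By a union bound, we can fix $O(\sigma^2)$ random strings such that every satisfiable formula of length $\sigma$ is mapped into $Y_s$ by at least one of them. A formula is then unsatisfiable if and only if the machine of Step 2 accepts all its images. Thus unsatisfiability is in NP/poly. ∎

### 3.2 A Loop Whose Ranking Functions Reveal the Assignments

Fix $s,t\ge1$, and put

$$\ell=t(s+2)+1,\qquad m=\ell t,\qquad n=2\ell .$$

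Arrange a staircase $\Phi\in F_s^m$, row by row, as a matrix $(\varphi_{i,k})$ with $\ell$ rows and $t$ columns. A *prefix of row $i$* is a binary word

$$p=01w_1\,01w_2\cdots01w_j\qquad(0\le j\le t),$$

where each $w_k\in\{0,1\}^s$ satisfies $\varphi_{i,k}$. The empty word is always a prefix. Let $\mathrm{lo}(p)$ and $\mathrm{hi}(p)$ be the $\ell$-bit numbers obtained by extending $p$ on the right with zeros and with ones, respectively. Since $|p|<\ell$, we have $\mathrm{lo}(p)<\mathrm{hi}(p)$.

Satisfying assignments are unique, so row $i$ has a unique longest prefix $p_i$, and it extends all the others. Every prefix $p$ of row $i$ therefore satisfies

$$\mathrm{lo}(p)\le\mathrm{lo}(p_i)<\mathrm{hi}(p_i)\le\mathrm{hi}(p).\tag{3}$$

The loop has variables $\mathbf z,\mathbf u\in\{0,1\}^\ell$. We read $\mathbf u$ as a binary number, with $u_1$ most significant. The *counter state* $C_a$ has $\mathbf z=\mathbf 0$ and $\mathbf u=a$. The *marker state* $M_i$ has $\mathbf z=\mathbf e_i$, the $i$-th unit vector, and $\mathbf u=\mathbf 0$. The transitions are

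$$C_a\to C_{a-1}\qquad(1\le a<2^\ell),\tag{4}$$

$$C_{\mathrm{hi}(p)}\to M_i\quad\text{and}\quad M_i\to C_{\mathrm{lo}(p)}\qquad(p\text{ a prefix of row }i).\tag{5}$$

The counter provides a scale, and a ranking function must place each marker on it.

**EXAMPLE 3.4.** Let $s=t=1$, so $\ell=4$. If $\varphi_{i,1}$ is unsatisfiable, the only transitions at $M_i$ are $C_{15}\to M_i\to C_0$. If its solution is $1$, the prefix $011$ adds $C_7\to M_i\to C_6$. If its solution is $0$, the prefix $010$ adds $C_5\to M_i\to C_4$. Thus the position of $M_i$ reveals the solution, if there is one.

**LEMMA 3.5.** *From $\Phi$ one can compute, in polynomial time, a Boolean SLC loop of bit-size $O(n^5)$ whose transitions are exactly (4) and (5).*

*Proof.* Bound all variables, primed and unprimed, between $0$ and $1$, and require $\sum_i(z_i+z_i')\le1$. Divide $\mathbf u$ into $t$ blocks $\alpha_k\beta_kw_k$, followed by the last bit $u_\ell$. Here $\alpha_k,\beta_k$ are bits and $w_k$ has $s$ bits. We impose three groups of conditions.

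*If $\mathbf z=\mathbf z'=\mathbf 0$,* require $u_\ell\ne u_\ell'$, $\ \neg(u_1=0\wedge u_1'=1)$, and

$$u_j\ne u_j'\iff(u_{j+1}=0\wedge u_{j+1}'=1)\qquad(1\le j<\ell).$$

These are the rules for subtracting $1$ without underflow, so they give (4).

*If $z_i=1$,* require $\mathbf u=\mathbf 0$, $u_\ell'=0$ and, for every $k$,

$$\alpha_k'=0,\qquad \beta_k'=1\Rightarrow\varphi_{i,k}(w_k'),\qquad \beta_k'=0\Rightarrow(w_k'=0^s\wedge\beta_{k+1}'=0).$$

These say that the source is $M_i$ and the target is $C_{\mathrm{lo}(p)}$ for a prefix $p$ of row $i$.

*If $z_i'=1$,* require $\mathbf u'=\mathbf 0$, $u_\ell=1$ and, for every $k$,

$$\beta_k=1,\qquad \alpha_k=0\Rightarrow\varphi_{i,k}(w_k),\qquad \alpha_k=1\Rightarrow(w_k=1^s\wedge\alpha_{k+1}=1).$$

These give the transitions $C_{\mathrm{hi}(p)}\to M_i$. In the last two groups, references to block $t+1$ are omitted.

Each condition is a CNF formula, or an implication from a conjunction of literals to a CNF formula. Such an implication is again a CNF formula with the same number of clauses. In total there are $O(\ell ts^3+\ell^2)=O(n^4)$ clauses. Over $0/1$ values a clause is one linear inequality: the sum of its literals is at least $1$, where $\neg x$ is read as $1-x$. Each inequality takes $O(n)$ bits. ∎

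**LEMMA 3.6.** *For every staircase $\Phi$, the loop has an LRF.*

*Proof.* Take

$$\rho(\mathbf z,\mathbf u)=2\sum_{j=1}^{\ell}2^{\ell-j}u_j+\sum_{i=1}^{\ell}\bigl(2\,\mathrm{lo}(p_i)+1\bigr)z_i .$$

It is non-negative on $\{0,1\}^n$. We have $\rho(C_a)=2a$ and $\rho(M_i)=2\,\mathrm{lo}(p_i)+1$. So $\rho$ drops by $2$ on the transitions (4), and by (3) it drops by at least $1$ on the transitions (5). ∎

**LEMMA 3.7.** *Given an $h$-staircase $\Phi$ and any ranking order $\succ$ for its loop, one can compute $h$ in polynomial time.*

*Proof.* Fix a row $i$. If $a\le\mathrm{lo}(p_i)$, then $M_i\succ C_a$, by (4), (5) and transitivity. If $a\ge\mathrm{hi}(p_i)$, then $C_a\succ M_i$, and so $M_i\not\succ C_a$ by transitivity and irreflexivity.

In particular, "$M_i\succ C_a$" is true for $a=0$ and false for $a=2^\ell-1$. Bisect this interval, always keeping a true left end and a false right end. After $\ell$ evaluations of the circuit we obtain $a_i$ with

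$$M_i\succ C_{a_i}\quad\text{and}\quad M_i\not\succ C_{a_i+1}.$$

It follows that $\mathrm{lo}(p_i)\le a_i<\mathrm{hi}(p_i)$. Hence the $\ell$-bit expansion of $a_i$ begins with $p_i$.

In a staircase, the satisfiable formulas of each row form an initial segment of that row. So $p_i$ contains the solutions of all of them. Consequently $h$ is the number of pairs $(i,k)$ for which the last $s$ bits of the $k$-th block of $a_i$ satisfy $\varphi_{i,k}$. ∎

### 3.3 The Lower Bounds

*Proof of Theorem 3.1.* Choose a positive integer $c$ with $\varepsilon(c+1)>1$, and take $t=s^c$. Then $n=\Theta(s^{c+1})$ and $m=\Theta(s^{2c+1})$, so $n^{2-\varepsilon}\le m$ for all large $s$.

Given a staircase, build the loop of Lemma 3.5. By Lemma 3.6 it is a legal instance for the assumed scored search. Run that search, keep its score, and apply Lemma 3.7 to its output, returning $0$ if the decoding fails. This is a scored search with $m$ levels that computes $h$. Lemma 3.3 completes the proof. ∎

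**COROLLARY 3.8.** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $\varepsilon>0$. No algorithm as in Section 2.4 finds a ranking order for every Boolean SLC loop that has an LRF, while using, for all large $n$, at most*

1. *$(2-\varepsilon)\log_2 n$ SAT calls; or*
2. *$o(\log L)$ SAT calls; or*
3. *$k$ rounds of $n^{2/k-\varepsilon}$ SAT calls, for a fixed $k$; or*
4. *$n^{2-\varepsilon}$ counterexamples.*

*If the output must be an LRF or an LLRF, the same holds for Boolean SLC loops with a deterministic affine update.*

*Proof.* On loops of bit-size $O(n^5)$, Lemma 2.7 turns each of these algorithms into a scored search with at most $n^{2-\delta}$ levels, for some $\delta>0$ and all large $n$. Apply Theorem 3.1.

For the last claim, replace a Boolean loop $\mathcal Q$ by the following loop over $3n$ variables:

$$\mathit{while}\ \bigl((\mathbf x,\mathbf y)\in\mathcal Q,\ \ \mathbf 0\le\mathbf v\le\mathbf 1,\ \ \mathbf 0\le\mathbf v-\mathbf x+\mathbf y\le\mathbf 1\bigr)\ \mathit{do}\ \mathbf v'=\mathbf v-\mathbf x+\mathbf y,\ \mathbf x'=\mathbf x,\ \mathbf y'=\mathbf y .$$

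If $\rho$ is an LRF for $\mathcal Q$, then $\rho(\mathbf v)$ plus a suitable constant is an LRF for the new loop. Conversely, take an LLRF for the new loop and keep only the coefficients of $\mathbf v$. Setting $\mathbf v=\mathbf x$ shows that the resulting tuple descends lexicographically on every transition of $\mathcal Q$, so it gives a ranking order. The factor $3$ is absorbed by decreasing $\delta$. ∎

## 4 Logarithmically Many Calls Suffice

Section 4.1 shows that the constant $2$ in Corollary 3.8 is optimal for Boolean loops. Section 4.2 treats arbitrary integer loops and lexicographic functions.

### 4.1 Boolean Loops

**THEOREM 4.1.** *For a Boolean MLC loop, one can find an LRF, or report that there is none, in polynomial time using any one of the following:*

- *$O(n^2\log n)$ counterexamples;*
- *$2\log_2n+\log_2\log_2n+O(1)$ SAT calls;*
- *$k$ rounds of $O((n^2\log n)^{1/k})$ SAT calls, for a fixed $k$.*

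*Proof.* Run $\mathrm{Cut}(n,1)$. Scale each proposal $\lambda$ by a positive integer to make it integral, and offer $\rho(\mathbf x)=\lambda\cdot\mathbf x+\|\lambda\|_1$. This function is non-negative on $\{0,1\}^n$.

A counterexample is a transition with $\Delta\rho\le0$. If there is none, $\rho$ is an LRF. Otherwise, reply to Cut with $\mathbf x-\mathbf x'$. The linear part of any LRF is positive on all these replies, so after $T(n,1)$ counterexamples we may answer NONE. Lemma 2.7(b,c) gives the other two bounds. ∎

### 4.2 Lexicographic-Linear Functions for Arbitrary Loops

The algorithm of Ben-Amram and Genaim [2014] fixes the components one after another. A separate binary search for each component would multiply the number of calls by the dimension. We instead revise all components within one sequence of counterexamples, using only constraints that every LLRF must satisfy.

We first define the counterexamples. Let $H=(2n+1)2^L$.

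**Definition 4.2.** A *test* is a pair $\xi=(\mathbf x'',\mathbf y'')$ with entries at most $H$, where $\mathbf x''\in I(\mathcal Q_j)$ and $\mathbf y''\in I(\mathcal R_{\mathcal Q_j})$ for the same path $j$. It determines two subsets of $\mathbb Z^{n+1}$:

$$D(\xi)=\{(0,\mathbf x-\mathbf x'),\ (0,\mathbf y-\mathbf y')\},\qquad S(\xi)=D(\xi)\cup\{(1,\mathbf x),\ (0,\mathbf y)\}.$$

An affine function $\rho$ *respects* $\xi$ if $\rho\cdot g\ge0$ for all $g\in S(\xi)$. It is *flat* on $\xi$ if $\rho\cdot g=0$ for all $g\in D(\xi)$. A tuple $\langle\rho_1,\dots,\rho_d\rangle$ *passes* $\xi$ if, for some $i\le d$, the functions $\rho_1,\dots,\rho_i$ respect $\xi$ and $\rho_i$ is not flat on $\xi$.

A counterexample is a test that the candidate does not pass. This can be checked in polynomial time.

**LEMMA 4.3.**

- *(a) Let $\langle\sigma_1,\dots,\sigma_e\rangle$ be an LLRF, and let $1\le i\le e+1$. If $\sigma_1,\dots,\sigma_{i-1}$ are flat on a test $\xi$, then $i\le e$ and $\sigma_i$ respects $\xi$.*
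- *(b) A tuple with integer coefficients that passes all tests is an LLRF.*

*Proof.* (a) For each integer $a\ge0$, the point $\mathbf x''+a\mathbf y''$ is a transition on which $\sigma_1,\dots,\sigma_{i-1}$ do not change. It is therefore ranked by an index at least $i$. Hence $i\le e$, and

$$\sigma_i(\mathbf x+a\mathbf y)\ge0,\qquad\Delta\sigma_i(\mathbf x''+a\mathbf y'')\ge0 .$$

Taking $a=0$, and then letting $a\to\infty$, gives the four required inequalities.

(b) Let $\mathbf z''$ be a transition. By Lemma 2.1,

$$\mathbf z''=\sum_a\alpha_a\mathbf x_a''+\sum_b\beta_b\mathbf y_b'',\qquad \alpha_a,\beta_b>0,\quad\sum_a\alpha_a=1,$$

where all pairs $(\mathbf x_a'',\mathbf 0)$ and $(\mathbf x_a'',\mathbf y_b'')$ are tests. Let $i$ be the least index such that $\rho_i$ is not flat on one of these tests. It exists because the tuple passes them.

Each of these tests is passed with an index at least $i$, so $\rho_1,\dots,\rho_i$ respect them all. Summing gives $\rho_j(\mathbf z)\ge0$ for $j\le i$, $\ \Delta\rho_j(\mathbf z'')=0$ for $j<i$, and $\Delta\rho_i(\mathbf z'')>0$. The last quantity is an integer, so it is at least $1$. ∎

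A component may be forced to vanish on a subspace that is not known in advance. The next lemma adapts Cut to this situation.

**LEMMA 4.4.** *There is a polynomial-time procedure that maintains a set $G\subseteq\mathbb Z^{n+1}$, initially empty, a subspace $W$, and an integer vector $\rho\in W^\perp$, with the following properties.*

- *(a) It can be given a* correction*: an integer vector $g\notin W$, with entries at most $2H$, such that $\rho\cdot g\le0$. It then adds $g$ to $G$ and updates $W$ and $\rho$.*
- *(b) Every vector that has non-negative products with all members of $G$ lies in $W^\perp$.*
- *(c) Every sequence of corrections has length $O(n^4L)$.*

*Proof.* Put $N=n+1$ and

$$W=\mathrm{span}\{g\in G\mid -g\in\mathrm{cone}\,G\}.$$

This space is computable by linear programming, it only grows, and it satisfies (b). If $W=\mathbb Q^N$, take $\rho=\mathbf 0$; no further correction is possible.

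Otherwise, compute an integer matrix $B$ whose rows form a basis of $W^\perp$. By Cramer's rule, its entries can be taken to be at most $(2NH)^N$. Run $\mathrm{Cut}\bigl(N-\dim W,\ (2NH)^{N+1}\bigr)$. When it proposes $\mu$, let $\rho$ be a positive multiple of $\mu B$ with integer entries. If a correction $g$ enlarges $W$, recompute $B$ and restart Cut. If it does not, reply to Cut with $Bg$. This reply is valid, since $\mu\cdot Bg\le0$.

Consider a period in which $W$ stays unchanged, and the set $G$ at any moment of that period. Each correction $g$ passed to Cut in the period lies in $G\setminus W$, so $-g\notin\mathrm{cone}\,G$. By Farkas' lemma, some $\sigma_g$ is non-negative on $G$ and positive on $g$. The sum of these vectors $\sigma_g$ is positive on all corrections passed in the period. By (b), it has the form $\mu^*B$.

Lemma 2.5 therefore bounds the number of replies in the period by $O(N^3\log(2NH))=O(n^3L)$. Since $W$ grows at most $N$ times, (c) follows. ∎

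Algorithm 1 runs one copy $(G_i,W_i,\rho_i)$ of this procedure for each component.

> **Algorithm 1.** Set $d=0$, and repeat:
>
> 1. Propose $\langle\rho_1,\dots,\rho_d\rangle$. If it passes all tests, return it. Otherwise, receive a test $\xi$ that it fails.
> 2. Let $i\le d$ be the least index such that $\rho_i$ does not respect $\xi$, or $D(\xi)\not\subseteq W_i$. If there is no such index, let $i=d+1$.
> 3. If $i\le d$, give copy $i$ a correction taken from $S(\xi)$.
> 4. If $i=d+1$, return NONE when $d=n$. When $d<n$, start a new copy and increase $d$ by $1$.

**THEOREM 4.5.** *Given an integer MLC loop, Algorithm 1 returns an LLRF of minimal dimension if an LLRF exists, and NONE otherwise. It runs in polynomial time and uses $O(n^5L)$ counterexamples. Consequently, this problem and LRF synthesis can be solved in polynomial time with $O(\log L)$ SAT calls.*

*Proof.* We first check that Step 3 can be carried out. If $\rho_i$ does not respect $\xi$, some $g\in S(\xi)$ has $\rho_i\cdot g<0$. This $g$ lies outside $W_i$, because $\rho_i\in W_i^\perp$. Otherwise, $\rho_1,\dots,\rho_i$ all respect $\xi$. Since the candidate fails $\xi$, the function $\rho_i$ is flat on it. Then any member of the non-empty set $D(\xi)\setminus W_i$ is a correction.

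Every counterexample causes a correction, starts a copy, or ends the run. There are at most $n$ copies, so Lemma 4.4(c) gives the bound $O(n^5L)$.

Now fix any LLRF $\langle\sigma_1,\dots,\sigma_e\rangle$. We claim that, throughout the run,

$$d\le e,\qquad\text{and}\qquad\sigma_j\cdot g\ge0\ \text{ for all }j\le d\text{ and }g\in G_j.\tag{6}$$

This holds initially. Suppose that it holds when $\xi$ is received, and let $i$ be chosen in Step 2. For $j<i$ we have $D(\xi)\subseteq W_j$. By (6) and Lemma 4.4(b), the functions $\sigma_1,\dots,\sigma_{i-1}$ are flat on $\xi$. Lemma 4.3(a) shows that $i\le e$ and that $\sigma_i$ respects $\xi$. Hence Steps 3 and 4 preserve (6).

A returned tuple is an LLRF by Lemma 4.3(b), and has minimal dimension by (6). If NONE is returned, then $i=n+1$, and the argument above shows that every LLRF has dimension greater than $n$. So there is no LLRF.

An LRF exists exactly when a tuple of dimension at most $1$ is returned; dimension $0$ means that there are no transitions. Finally, Lemma 2.7(b,c) converts $O(n^5L)$ counterexamples into $O(\log L)$ calls. ∎

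## 5 The Bit-Size of Linear Ranking Functions

The results of this section need no complexity assumption. Ben-Amram and Genaim [2014, Sec. 3.4] bound the bit-size of an LRF by $O(n^5L)$, where $L$ may be taken to be the largest bit-size of a path. A closer count in their argument gives a better bound, and an example shows that the new bound is optimal.

**THEOREM 5.1.** *If an integer MLC loop has an LRF, and each of its paths has bit-size at most $L$, then it has an LRF whose coefficients are integers of $O(nL)$ bits. Its total bit-size is $O(n^2L)$.*

*Proof.* For each path that has a transition, take generators $X,Y$ as in Lemma 2.1. By Ben-Amram and Genaim [2014, Sec. 3.4], the LRFs are exactly the solutions of

$$\lambda_0+\lambda\cdot\mathbf x\ge0,\quad\lambda\cdot(\mathbf x-\mathbf x')\ge1,\qquad\lambda\cdot\mathbf y\ge0,\quad\lambda\cdot(\mathbf y-\mathbf y')\ge0,$$

where $\mathbf x''$ and $\mathbf y''$ range over these sets $X$ and $Y$. The entries of this system are at most $2(2n+1)2^L$. Apply Lemma 2.2. ∎

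**THEOREM 5.2.** *For all integers $b\ge r\ge3$, there is an integer SLC loop with $n=6r+3$ variables and bit-size $L=\Theta(rb)$ such that:*

1. *it has an LRF, and each of its LRFs has bit-size $\Omega(n^2L)$;*
2. *it has an execution of length $2^{\Omega(nL)}$ from a state with entries $2^{O(L)}$.*

*Proof.* The variables are $v_j,z_j,y_j$ for $1\le j\le r$, and $c_{e,k}$ for $e\in\{0,1,2\}$ and $0\le k\le r$. The guard consists of $\mathbf v,\mathbf z,\mathbf y\ge\mathbf 0$, of $\sum_jz_j=1$, and, for each $e$, of

$$c_{e,0}=\sum_jj^ez_j,\qquad c_{e,k+1}=2^bc_{e,k}\ \ (0\le k<r),\qquad\sum_jj^ey_j=c_{e,r}.$$

The update is

$$v_j'=v_j-z_j+y_{j+1}\qquad(1\le j\le r),$$

where $y_{r+1}$ stands for $0$. The other primed variables are unconstrained.

There are $O(r)$ inequalities, each with $O(r)$ entries. Of these entries, $\Theta(r)$ have $\Theta(b)$ bits, $O(r)$ have $O(\log r)$ bits, and the rest have constant size. Since $b\ge r$, we get $L=\Theta(rb)$.

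Put $M=2^{rb}$. In an integer state that satisfies the guard, $\mathbf z=\mathbf e_i$ for some $i$. Then $\sum_jj^ey_j=Mi^e$ for $e=0,1,2$, and therefore

$$\sum_j(j-i)^2y_j=M(i^2-2i^2+i^2)=0 .$$

Since $\mathbf y\ge\mathbf 0$ and $\sum_jy_j=M$, this forces $\mathbf y=M\mathbf e_i$. Conversely, every $i$ is possible. A transition *of type $i$* thus subtracts $1$ from $v_i$ and, if $i>1$, adds $M$ to $v_{i-1}$.

It follows that $\sum_i(M+1)^{i-1}v_i$ is an LRF. Now take any LRF, and let $\lambda_i$ be its coefficient of $v_i$. The transitions that change only $\mathbf v$ give $\lambda_1\ge1$ and $\lambda_i\ge M\lambda_{i-1}+1$ for $i>1$. So $\lambda_i\ge M^{i-1}$, and the numerators of these coefficients need at least

$$\sum_{i=1}^r(i-1)rb=\Omega(r^3b)=\Omega(n^2L)$$

bits.

For the second claim, start with $\mathbf v=\mathbf z=\mathbf e_r$. All entries of the corresponding state are at most $r^2M$. Take one transition of type $r$, then $M$ of type $r-1$, and so on, ending with $M^{r-1}$ of type $1$. The vector $\mathbf v$ stays non-negative throughout, and $M^{r-1}=2^{\Omega(nL)}$. ∎

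The second claim shows that the large coefficients reflect the behavior of the loop. Any valid iteration bound must take a value of this magnitude at that state, whether or not it comes from an LRF.

## 6 Related Work

The closest work is that of Ben-Amram and Genaim [2014]. We take from it the problems, the use of integer points and rays as constraints on a ranking function, and the bound $n$ on the dimension. Ben-Amram and Genaim [2015, 2017] treat other lexicographic classes and multiphase functions, and Ben-Amram et al. [2025] survey the area. Zhao et al. [2026] classify termination, and the existence of multiphase functions, for SLC loops. The classifications in these works concern decision problems. We know of no earlier result that separates the synthesis of LRFs from deciding their existence.

Gonnord et al. [2015] synthesize lexicographic functions from counterexamples. They obtain extremal counterexamples by optimization, which is a stronger form of access than ours, so Corollary 3.8 does not bound the number of their iterations. Ravanbakhsh and Sankaranarayanan [2019] use cutting planes to bound the number of iterations when learning Lyapunov functions.

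Maass and Turán [1994] proved that halfspaces over $\{0,1\}^n$ can be learned from $O(n^2\log n)$ counterexamples, and that $\Omega(n^2)$ are necessary. The first bound in Theorem 4.1 is an application of their algorithm. Their lower bound is for a learner from whom the target is hidden, and does not apply to a synthesizer that reads the loop. Our construction shares with theirs the idea of storing order $n$ bits in each of order $n$ coefficients.

The ideas behind Lemma 2.7 are standard in the study of optimization problems and witness oracles [Krentel 1988; Buss et al. 1993; Chen and Toda 1995]. Kadin [1988] showed that saving an NP query collapses the polynomial hierarchy, and Chang et al. [1995] studied related questions for unique satisfiability. Krajíček et al. [1990] proved a conditional hierarchy theorem for the number of counterexamples. Lemma 3.3 belongs to this line of work. It must cope with the promise of at most one solution, without which our loop could have a cycle. To do so it combines a hybrid argument for nondeterministic distinguishers, in the spirit of Rudich [1997], with the minimax theorem, as used by Drucker [2015].

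## 7 Concluding Remarks

Unless coNP ⊆ NP/poly, the passage from rational to integer variables separates two tasks that coincide over the rationals. One SAT call decides whether a ranking function exists, but no fixed number of calls produces one. For Boolean loops the optimal number has leading term $2\log_2n$, and accepting arbitrary ranking orders does not reduce it.

For general integer loops we have determined the number of calls only up to a constant factor. We do not know whether it can be bounded by $O(\log n)$, independently of the size of the coefficients, or whether LLRFs need more calls than LRFs. The algorithms establish complexity bounds, and we make no claim about their practical efficiency, since each of their SAT calls encodes a whole run of a cutting-plane method.
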